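# A Short Proof of the Chen–Ye Optimality Theorem for Quadratic Programs with Linear Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Ye gave sufficient conditions for an M-stationary point to be a global or local minimizer of a strictly convex quadratic function subject to $Ay+D\max(0,y)=Nu$ and $Bu\le b$, where $A$ is symmetric positive definite and $D$ is a positive diagonal matrix. We give a short, self-contained proof of their theorem, with a misprint in one hypothesis corrected. All three optimality statements are read off from one nonnegative residual vector. An example shows that the correction is necessary.

**Key words:** Complementarity constraints, M-stationary points, sufficient optimality conditions, nonsmooth equations.

## 1 Introduction

This note concerns the quadratic program with linear complementarity constraints

$$
\begin{array}{ll}
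\min & f(y,u):=\frac12(y-y_d)^TH(y-y_d)+\frac{\alpha}{2}(u-u_d)^TM(u-u_d)\\
\text{s.t.} & P:=Nu-Ay\ge0,\quad Q:=Nu-Ay-Dy\ge0,\quad P^TQ=0,\\
& Bu\le b,
\end{array}\tag{1.1}
$$

in the variables $y\in R^n$ and $u\in R^m$. Throughout, $\alpha>0$, the matrices $H,M,A,D$ are symmetric positive definite, and $D$ is diagonal. The remaining data $N\in R^{n\times m}$, $B\in R^{l\times m}$, $b$, $y_d$, $u_d$ are arbitrary.

Write $y^+=\max(0,y)$, with maxima and minima taken componentwise. Since $\min(P,Q)=P-Dy^+$, the constraints of (1.1) are equivalent to

$$
Ay+Dy^+=Nu,\qquad Bu\le b. \tag{1.2}
$$

At a feasible point, $P=Dy^+$ and $Q=D(y^+-y)$. The cases $P_i>0$, $Q_i>0$ and $P_i=Q_i=0$ are therefore the cases $y_i>0$, $y_i<0$ and $y_i=0$. With multipliers $w$ for $P$ and $s'$ for $Q$, the usual definition of M-stationarity [3, 6] takes the following form.

**Definition 1.1** *A feasible point $(y,u)$ of (1.1) is M-stationary if there are $w,s'\in R^n$ and $t\in R^l$ such that*

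$$
\begin{aligned}
&H(y-y_d)+Aw+(A+D)s'=0,\\
&\alpha M(u-u_d)-N^T(w+s')+B^Tt=0,\\
&\min(t,b-Bu)=0,
\end{aligned}\tag{1.3}
$$

*and, for every $i$,*

$$
\begin{array}{ll}
w_i=0 & \text{if } y_i>0,\\
s_i'=0 & \text{if } y_i<0,\\
\min(w_i,s_i')>0\ \text{ or }\ w_is_i'=0 & \text{if } y_i=0.
\end{array}\tag{1.4}
$$

The feasible set is in general nonconvex, and an M-stationary point need not be a minimizer. The main optimality theorem of Chen and Ye [3, Theorem 2.1] supplies three sufficient conditions. Two are sign conditions on a multiplier, one for global and one for local optimality. The third requires certain rows of a matrix to vanish. It comes from Chen [2], where it characterizes the differentiability of $y$ as a function of $u$.

The use of convexity and multiplier signs to prove optimality is well established. Ye [6, Theorem 2.3] applied it to general programs with equilibrium constraints. Ahmad Ali, Deckelnick and Hinze [1, Section 2] applied it to semilinear control problems with a $C^1$ nonlinearity, pairing the adjoint state with a linearization error. Sign conditions on the adjoint state for $-\Delta y+\max(0,y)=u$ appear in [4]. Our inequality (2.3) belongs to this line of work, and is inequality (2.5) of [3] in different notation.

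What we simplify is the rest of the argument. The proof in [3] tracks two $0$–$1$ matrices and a correction matrix through a case analysis, and then treats the third condition by a calculation with blocks of an inverse matrix. Here the case analysis reduces to the inequality $\max(0,\tau)\ge\lambda\tau$ for $0\le\lambda\le1$. The block calculation reduces to the observation that rescaling a zero row does not change a matrix. The proof uses no result from [2], [3] or [6].

We use the index sets of [3]:

$$
\mathcal J(v)=\{i: v_i>0\},\qquad \mathcal K(v)=\{i: v_i=0\},\qquad \mathcal L(v)=\{i: v_i<0\}.
$$

The rows of a matrix $Y$ indexed by $\mathcal K$ form the submatrix $Y_{\mathcal K}$. The generalized Jacobian $\partial\max(0,y)$ of Clarke [5] is the set of matrices $\Lambda=\mathrm{diag}(\lambda_i)$ with

$$
0\le\lambda_i\le1,\qquad \lambda_i=1\ \text{ on }\mathcal J(y),\qquad \lambda_i=0\ \text{ on }\mathcal L(y).
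$$

Each such matrix satisfies $\Lambda y=y^+$. Fix $a\in\{0,1\}^n$, and let $E(y)$ be the element of this set with $E_{ii}(y)=a_i$ on $\mathcal K(y)$. The matrix $A+DE(y)$ is symmetric positive definite.

## 2 M-stationary points

For a feasible point $(y^*,u^*)$, consider the following system in $(s,t,\Lambda)$:

$$
\begin{aligned}
&H(y^*-y_d)+(A+D\Lambda)s=0,\\
&\alpha M(u^*-u_d)-N^Ts+B^Tt=0,\\
&\min(t,b-Bu^*)=0,\qquad \Lambda\in\partial\max(0,y^*).
\end{aligned}\tag{2.1}
$$

Consider also the side conditions

$$
\lambda_i=E_{ii}(y^*)\ \text{ if } s_i=0,\qquad \lambda_i\in\{0,1\}\ \text{ if } s_i<0. \tag{2.2}
$$

Together with feasibility, (2.1)–(2.2) is system (2.3) of [3], where $\Lambda$ is written as $E(y^*)+C(y^*,s)$.

**Lemma 2.1** *If $(y^*,u^*)$ is M-stationary, then (2.1)–(2.2) has a solution.*

**Proof:** Take $w,s',t$ from Definition 1.1 and put $s=w+s'$. By (1.4), $w_is_i'\ge0$ for all $i$, so $s_i'$ lies between $0$ and $s_i$. Set $\lambda_i=s_i'/s_i$ if $s_i\ne0$, and $\lambda_i=E_{ii}(y^*)$ if $s_i=0$. Then $0\le\lambda_i\le1$ and $\Lambda s=s'$. The first two lines of (1.4) give $\Lambda\in\partial\max(0,y^*)$, so (1.3) becomes (2.1). If $s_i<0$, then (1.4) forces $w_i$ or $s_i'$ to vanish, so $\lambda_i\in\{0,1\}$. ∎

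We now state the theorem of Chen and Ye. In the authors' manuscript of [3], condition 2(i) is printed as $\mathcal L(y^*)\cap\mathcal K(s)=\emptyset$, with the two symbols interchanged. The version below is the one used in their proof and in their Corollary 2.1. Example 3.1 shows that the printed version is false.

**Theorem 2.1** *Let $(y^*,u^*)$ be an M-stationary point of (1.1), and put $\mathcal K=\mathcal K(y^*)$. Then (2.1)–(2.2) has a solution, and the following hold for every solution $(s,t,\Lambda)$.*

1. *If $\mathcal L(s)=\emptyset$, then $(y^*,u^*)$ is the unique global minimizer of (1.1).*

2. *The point $(y^*,u^*)$ is a strict local minimizer of (1.1) under either of the conditions*

   *(i) $\mathcal K\cap\mathcal L(s)=\emptyset$;*

   *(ii) $Y_{\mathcal K}=0$, where $Y=(A+DE(y^*))^{-1}N$.*

**Proof:** A solution exists by Lemma 2.1. Let $(y,u)\ne(y^*,u^*)$ be feasible, and define the residual

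$$
r=y^+-\Lambda y .
$$

Since $0\le\lambda_i\le1$, we have $r\ge0$. Subtracting the equations (1.2) at the two points and using $(y^*)^+=\Lambda y^*$ gives

$$
N(u-u^*)-(A+D\Lambda)(y-y^*)=Dr .
$$

The strict convexity of $f$, system (2.1) and the symmetry of $A+D\Lambda$ now yield

$$
\begin{aligned}
f(y,u)-f(y^*,u^*)&>(y-y^*)^TH(y^*-y_d)+\alpha(u-u^*)^TM(u^*-u_d)\\
&=s^TDr+t^T(b-Bu)\\
&\ge s^TDr .
\end{aligned}\tag{2.3}
$$

It remains to check that $s^TDr\ge0$.

*Statement 1.* Here $s\ge0$ and $r\ge0$, so $s^TDr\ge0$.

*Statement 2.* Restrict $y$ to the open neighborhood

$$
U=\{y:\ y_iy_i^*>0\ \text{ for all } i\notin\mathcal K\}
$$

of $y^*$. For $i\notin\mathcal K$ we then have $E_{ii}(y)=E_{ii}(y^*)=\lambda_i$, and hence $r_i=0$.

Under (i), $s_i\ge0$ for all $i\in\mathcal K$, so $s^TDr\ge0$.

Under (ii), the diagonal matrices $E(y)$ and $E(y^*)$ differ only in rows where $Y$ vanishes, so $E(y)Y=E(y^*)Y$. Consequently

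$$
(A+DE(y))\,Yu=Nu=(A+DE(y))\,y .
$$

As $A+DE(y)$ is nonsingular, $y=Yu$. Thus $y_{\mathcal K}=0$, and so $r=0$. ∎

**Remark 2.1** The proof gives slightly more than the theorem states. Condition (2.2) is not used in Statements 1 and 2, so they hold at every feasible point for which (2.1) is solvable. The two sides of the strict inequality in (2.3) differ by the quadratic term of the Taylor expansion. Hence

$$
f(y,u)-f(y^*,u^*)\ \ge\ \tfrac12(y-y^*)^TH(y-y^*)+\tfrac{\alpha}{2}(u-u^*)^TM(u-u^*)
$$

for all feasible points under the hypothesis of Statement 1, and for all feasible points with $y\in U$ under 2(i) or 2(ii). The full row rank of $B$, assumed in [3], plays no role.

**Remark 2.2** With $G=A+DE(y^*)$, the proof of 2(ii) in [3] treats $(G^{-1})_{\mathcal K\mathcal K}$ as the inverse of the principal submatrix $G_{\mathcal K\mathcal K}$. These differ in general. In Example 4.1(1) of [3], with $a=0$, one has $(G^{-1})_{\mathcal K\mathcal K}=3/5$ and $G_{\mathcal K\mathcal K}=2$. That step can be repaired with a Schur complement. The proof above avoids it.

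## 3 KKT points and the constraint qualification

Following [3], call a feasible point $(y^*,u^*)$ a *KKT point* if (2.1) is solvable with $\Lambda=E(y^*)$. Condition 2(ii), understood to hold when $\mathcal K$ is empty, is the nonsmooth equation constraint qualification of that paper. Under it, stationarity is necessary as well as sufficient for local optimality. This is [3, Theorem 3.1], which extends a result of [2]. We include the deduction, whose first step follows [3].

**Corollary 3.1** *Let $(y^*,u^*)$ be a feasible point of (1.1) satisfying condition 2(ii). Then the following are equivalent.*

1. *$(y^*,u^*)$ is a local minimizer.*
2. *$(y^*,u^*)$ is a KKT point.*
3. *$(y^*,u^*)$ is M-stationary.*

**Proof:** $1\Rightarrow2$. We have $y^*=Yu^*$ and $Y_{\mathcal K}=0$. For $u$ near $u^*$, the vector $Yu$ therefore has the same sign pattern as $y^*$, and $(Yu,u)$ solves the equation in (1.2). So $u^*$ is a local minimizer of $f(Yu,u)$ subject to $Bu\le b$. The Karush–Kuhn–Tucker theorem for linear constraints provides $t$ with

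$$
Y^TH(y^*-y_d)+\alpha M(u^*-u_d)+B^Tt=0,\qquad \min(t,b-Bu^*)=0 .
$$

With $s=-(A+DE(y^*))^{-1}H(y^*-y_d)$, this is (2.1) for $\Lambda=E(y^*)$.

$2\Rightarrow3$. The vectors $s'=E(y^*)s$ and $w=s-s'$ satisfy (1.3) and (1.4).

$3\Rightarrow1$. Apply Statement 2(ii) of Theorem 2.1. ∎

The last example shows that condition 2(i) cannot be replaced by its misprinted form.

**Example 3.1** Take $n=m=l=1$, $A=B=D=H=M=N=\alpha=b=1$, $y_d=-1$ and $u_d=1$. The point $(y^*,u^*)=(0,0)$ is M-stationary with $(w,s',t)=(-1,0,0)$, and $(s,t,\Lambda)=(-1,0,0)$ solves (2.1)–(2.2). Since $\mathcal L(y^*)=\emptyset$, the condition $\mathcal L(y^*)\cap\mathcal K(s)=\emptyset$ holds. However, for $0<\tau<2/5$ the point $(\tau,2\tau)$ is feasible and

$$
f(\tau,2\tau)-f(0,0)=-\tau+\tfrac52\tau^2<0 .
$$

So $(0,0)$ is not a local minimizer.

**Final Remark** By (2.3), a feasible point can improve on an M-stationary point only if $s_i<0<r_i$ for some index $i$. Statement 1 excludes $s_i<0$. Near $y^*$ the residual vanishes outside $\mathcal K$, and on $\mathcal K$ condition 2(i) excludes $s_i<0$ while condition 2(ii) excludes $r_i>0$. The Newton-like method of [3] is a separate result and is not treated here.
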